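\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\DeclareMathOperator{\nullsp}{Null}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tmax}{\mathcal{T}_{\max}}

\begin{document}

\title{How Hard Is It to Build a Dictionary for a Prescribed Sparsity Pattern in 1-Norm Minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaba, Zhao, Vidal, Robinson and Mallada characterized the supports on which $\ell_1$-minimization with a given real $m\times n$ dictionary always succeeds. These supports form the maximum abstract simplicial complex (MASC) of the dictionary. We ask whether this characterization can be inverted, and find a sharp boundary. Given a list of supports, linear programming decides whether some dictionary with $n-1$ rows recovers them all. With $n-2$ rows, the same problem is complete for the existential theory of the reals. Moreover, there are lists of $O(n)$ supports for which every dictionary with the least possible number of rows has a doubly exponentially small nullspace margin and, if rational, an entry with exponentially many bits. The supports in these examples have size about $m/2$. We also show that for every real algebraic number there is a MASC, arising from a two-dimensional nullspace, that can be realized only over fields containing that number. Finally, we prove that the number of MASCs on $n$ indices is $2^{\Theta(n^3)}$.
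\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery seeks a signal $\bar x\in\R^n$ from the measurements $\Phi\bar x$, where $\Phi\in\R^{m\times n}$ is called the \emph{dictionary}. In many applications the support of $\bar x$ is known to belong to a structured collection of index sets, or \emph{sparsity pattern} \cite{BCDH}. The standard decoder \cite{CT,FR} makes no use of this structure and solves
\begin{equation}\label{eq:l1}
\min_x \|x\|_1 \ \text{ subject to }\ \Phi x=\Phi\bar x .
\end{equation}

Kaba, Zhao, Vidal, Robinson and Mallada \cite{KZVRM} determined the largest pattern on which \eqref{eq:l1} always succeeds. This pattern is closed under taking subsets, and they named it the \emph{maximum abstract simplicial complex (MASC)} of $\Phi$. They described it by finitely many inequalities on the null vectors of minimal support. For graph incidence matrices these inequalities only count edges on cycles. One may therefore hope for a combinatorial description of MASCs in general, which would let us start from a pattern and find a dictionary for it.

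If any decoder is allowed, this inverse problem is easy. Signals supported inside the sets of a pattern are determined by their measurements exactly when the columns indexed by $S\cup S'$ are independent for all $S,S'$ in the pattern. The least number of rows is thus $\max|S\cup S'|$, and a Vandermonde matrix attains it. For the decoder \eqref{eq:l1}, it is known that computing the nullspace constant of a \emph{given} dictionary is NP-hard \cite{TP}. That difficulty disappears when the nullspace has fixed dimension, since the criterion of \cite{KZVRM} then tests a support in polynomial time.

The closest earlier work concerns polytopes. Recovery by \eqref{eq:l1} is governed by the faces of the convex hull of the columns and their negatives \cite{Donoho}. Realizing a prescribed face lattice or order type is as hard as solving polynomial systems over the reals \cite{Mnev,Shor,RG}, even for neighborly polytopes \cite{AP}. It can require irrational coordinates, as Perles discovered (see \cite{Ziegler}), or exponentially many bits \cite{GPS}. These theorems do not settle the question for sparsity patterns. A MASC records no signs: it contains a set only when \emph{all} sign choices on that set give faces. Furthermore, a designer prescribes some of its members and forbids none. To our knowledge, neither the complexity of this design problem nor the fields needed to realize MASCs have been determined before.

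The question of this paper is the following: given a sparsity pattern, what does it take to build a dictionary for it? All signals and dictionaries are real. Our contributions are these:
\begin{enumerate}
\item There are $2^{\Theta(dn^2)}$ MASCs of dictionaries with $n$ columns and nullity at most $d$. Hence almost no simplicial complex is a MASC (\S~\ref{sec:count}).
\item Deciding whether a list of supports can be recovered with $n-2$ measurements is complete for the existential theory of the reals (\S~\ref{sec:complexity}). With $n-1$ measurements the problem is a linear program (\S~\ref{sec:one}). The hard instances have supports of size $m/2+O(1)$, and hardness persists when $m\le n^{\gamma}$ for any fixed $\gamma\in(0,1)$.
\item For certain explicit patterns, every rational dictionary with the least possible number of rows has an entry with $2^{\Omega(n)}$ bits. With one more row, $O(n\log n)$ bits per entry suffice (\S~\ref{sec:precision}).
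\item We prove a rigidity theorem for the MASC of a nullspace whose coordinates are repeated many times (\S~\ref{sec:rigid}). It implies that a subfield of $\R$ realizes all MASCs if and only if it contains all real algebraic numbers. Nullity two already forces this, and a partial discrete Fourier transform (DFT) of dimension five leads to a MASC that no rational dictionary has (\S~\ref{sec:fields}).
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
We index the $n$ columns of a dictionary by any convenient finite set. The \emph{nullity} of $\Phi$ is the dimension of its nullspace $\nullsp(\Phi)$. For $\eta\in\R^n$ and an index set $S$, we write $\eta_S$ for the restriction of $\eta$ to $S$, and we define the \emph{margin}
$$\Delta_S(\eta):=\|\eta_{S^c}\|_1-\|\eta_S\|_1 .$$

A nonzero vector of a subspace has \emph{minimal support} if no nonzero vector of the subspace has a support strictly contained in its own. The supports of such vectors are the \emph{minimal supports} of the subspace. A minimal support determines its vector up to scaling, and the vectors of minimal support span the subspace \cite[\S~22]{Rock}.

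A two-dimensional subspace of $\R^n$ can be written as $\{(\langle v_j,z\rangle)_j: z\in\R^2\}$, where the $n$ vectors $v_j$ span $\R^2$. Following McMullen and Shephard \cite{MS}, we call these vectors a \emph{diagram} of the subspace.

The class $\ER$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. It satisfies $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$; see \cite{SS}.

\subsection{The MASC of a Dictionary}
\begin{defn}[MASC \cite{KZVRM}]
The MASC of $\Phi$ is
$$\Tmax(\Phi):=\{S:\ \Delta_S(\eta)>0\text{ for all }\eta\in\nullsp(\Phi)\setminus\{0\}\}.$$
We say that $\Phi$ \emph{recovers} a collection $\T$ of index sets if $\T\subseteq\Tmax(\Phi)$.
\end{defn}

The MASC depends only on the nullspace, so we also write $\Tmax(V)$ for a subspace $V$. Changing the signs of columns does not affect it. The next result explains the terminology.

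\begin{thm}[{\cite[Thm.~3 and Prop.~4]{KZVRM}}]\label{thm:source}
Every $\bar x$ whose support belongs to $\T$ is the unique solution of \eqref{eq:l1} if and only if $\Phi$ recovers $\T$. Moreover, $S\in\Tmax(\Phi)$ if and only if $\Delta_S(\eta)>0$ for all $\eta$ of minimal support in $\nullsp(\Phi)$.
\end{thm}

\subsection{Dictionaries of Nullity One}\label{sec:one}
We first record the elementary case against which our results should be compared.

\begin{prop}\label{prop:one}
The following hold.
\begin{itemize}
\item[(i)] Given a nonempty list $\T$ of index sets, one can decide in polynomial time whether a dictionary with $n-1$ rows recovers $\T$. If so, there is such a dictionary with integer entries of absolute value at most $n!$ for which $\Delta_S(\eta)\ge\|\eta\|_1/(n\cdot n!)$ for all $S\in\T$ and all null vectors $\eta$.
\item[(ii)] The MASC of a dictionary of nullity one is the MASC of a rational dictionary.
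\end{itemize}
\end{prop}
\begin{proof}
For part (i), consider the linear system $w\ge0$, $\sum_{j\notin S}w_j-\sum_{j\in S}w_j\ge1$ for $S\in\T$. If a suitable dictionary exists, the absolute values of a scaled nonzero null vector solve this system. Conversely, suppose that the system is feasible. Cramer's rule at a vertex gives, after clearing the denominator, an integer solution with entries at most $n!$. Choose $k$ with $w_k\ne0$. The $n-1$ equations $w_k\eta_j-w_j\eta_k=0$, $j\ne k$, define the line through $w$ and give the required dictionary.

For part (ii), let $\T$ be the MASC and add the inequalities $\sum_{j\notin S}w_j-\sum_{j\in S}w_j\le0$ for $S\notin\T$. The system is feasible and has integer coefficients, so it has a rational solution.
\end{proof}

\section{Counting MASCs}\label{sec:count}
There are at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ abstract simplicial complexes on $n$ indices. We now show how few of them are MASCs. The upper bound uses the sign-pattern method that Goodman and Pollack applied to polytopes \cite{GP}.

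\begin{thm}\label{thm:count}
For all sufficiently large $n$ and all $1\le d\le n$, the number of MASCs of dictionaries with $n$ columns and nullity at most $d$ is $2^{\Theta(dn^2)}$, with absolute implied constants.
\end{thm}
\begin{proof}
We begin with the upper bound. Write a nullspace of dimension $k\ge1$ as the range of $G\in\R^{n\times k}$. For a set $I$ of $k-1$ rows, let $\eta^I_j$ be the determinant of these rows followed by row $j$. Each $\eta^I$ is a null vector. The rows on which a vector of minimal support vanishes have rank $k-1$, so that vector is a multiple of some $\eta^I$. By Thm.~\ref{thm:source}, the MASC is determined by the signs of the polynomials $\sum_j\sigma_j\eta^I_j$, $\sigma\in\{0,\pm1\}^n$. These are at most $6^n$ polynomials of degree at most $n$ in the $nk$ entries of $G$. Now $M$ polynomials of degree at most $D$ in $\ell\le M$ variables have at most $(8eDM/\ell)^\ell$ sign patterns, zeros included \cite{Warren,Alon}. Summing over $k\le d$ gives $2^{O(dn^2)}$.

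For the lower bound, let $k=\min\{d,\lfloor n/4\rfloor\}$. Split the indices into pairs $\{a_i,b_i\}$, $1\le i\le k$, and a set $Z$ of size $r=n-2k\ge n/2$. There are at least $2^{r(r-1)/2}$ threshold functions of $r$ Boolean variables \cite{Muroga}. Complementing variables makes the weights nonnegative. Hence there are at least $2^{r(r-3)/2}$ families of the form $\{X\subseteq Z:\|w_X\|_1<t\}$ with $w\ge0$, $\|w\|_1\le1$ and $t\ge0$.

Choose one such pair $(w^i,t_i)$ for each $i$. Let $\eta^i$ equal $w^i$ on $Z$, $1+\|w^i\|_1$ at $a_i$, $1+2t_i$ at $b_i$, and zero elsewhere. For $S=X\cup\{a_i\}$ with $X\subseteq Z$, the triangle inequality gives
$$\Delta_S\Big(\sum_j c_j\eta^j\Big)\ge 2|c_i|\,(t_i-\|w^i_X\|_1)+\sum_{j\ne i}|c_j|,$$
with equality if $c_j=0$ for all $j\neq i$. Thus $S$ belongs to the MASC of the span of the $\eta^j$ exactly when $\|w^i_X\|_1<t_i$. This MASC determines all $k$ families, so we obtain at least $2^{kr(r-3)/2}$ MASCs.
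\end{proof}

\section{Dictionaries That Recover a Given Pattern}
In this section we make a sparsity pattern perform arithmetic. The obstacle is that recovery imposes only strict inequalities, so a pattern can enforce an equation only up to an error. We overcome it by making the error smaller than a quantity that the pattern itself computes.

\subsection{Arithmetic Systems}
\begin{defn}[Arithmetic system]
An arithmetic system $\Sigma$ has variables $x_1,\dots,x_N$, the constant $x_0=1$, and equations of the forms
$$x_i+x_j=x_k\quad(i\ne j)\qquad\text{and}\qquad x_ix_j=x_k,$$
where $0\le i,j,k\le N$. We always include the trivial equations $x_0x_j=x_j$ for $1\le j\le N$. A \emph{$\theta$-solution} is a point of $[0,1]^N$ at which the two sides of each equation differ by at most $\theta$. A \emph{solution} is a $0$-solution. The number of equations is denoted by $|\Sigma|$.
\end{defn}

We produce small numbers by repeated squaring, as in \cite{GPS,SS}. For $L\ge1$, the \emph{chain of length $L$} is the system with variables $y',y_0,\dots,y_L$ and equations
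$$x_0y_0=y',\qquad y_0+y'=x_0,\qquad y_ly_l=y_{l+1}\quad(0\le l<L).$$
Its solution has $y_l=2^{-2^l}$. The last variable stays small even if we allow an error proportional to it.

\begin{lemma}\label{lem:chain}
A $\theta$-solution of the chain with $\theta\le y_L/20$ satisfies $y_L\le\frac54\,2^{-2^L}$.
\end{lemma}
\begin{proof}
We have $\theta\le1/20$ and $y_0\le\frac12+\theta$, so $y_1\le\frac14+4\theta$. For $0\le r\le\frac14$ it holds that $(r+4\theta)^2+\theta\le r^2+4\theta$. By induction, $y_L\le2^{-2^L}+4\theta\le2^{-2^L}+y_L/5$.
\end{proof}

We also need two consequences of known results.

\begin{lemma}\label{lem:known}
The following hold.
\begin{itemize}
\item[(i)] Deciding whether an arithmetic system has a solution is $\ER$-hard.
\item[(ii)] There is an absolute integer constant $C_0$ such that, for $L=C_0|\Sigma|$, every system $\Sigma$ with a $2^{-2^L}$-solution has a solution.
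\end{itemize}
\end{lemma}
\begin{proof}
It is $\ER$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$ \cite{AAM}. Halving the variables gives equations $x=\frac12$, $x+y=z$ and $xy=\frac14$ on $[\frac14,1]$. A chain of length one supplies the constants $\frac12$ and $\frac14$. Multiplication by $x_0$ copies a variable, and an equation $\frac14+s=x$ with a new variable $s$ enforces $x\ge\frac14$. This proves part (i).

For part (ii) we may assume $N\ge2$. The sum of the squared residuals is an integer polynomial of degree at most four, with coefficients of absolute value at most $9|\Sigma|$. By \cite[Thm.~1]{JPT}, the minimum of such a polynomial on $[0,1]^N$, if positive, is at least
$$\big(2^{4-N/2}\,4^N\max\{9|\Sigma|,6N\}\big)^{-N8^N}.$$
A $\theta$-solution bounds the minimum by $|\Sigma|\theta^2$. Since $N\le|\Sigma|$, the claim follows.
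\end{proof}

\subsection{Encoding a System as a Sparsity Pattern}
Given $\Sigma$, we form a set $\mathcal{O}$ of \emph{labels}. It contains $a_i$ and $b_i$ for $0\le i\le N$, and it contains $c_{i0}$ and $c_{kj}$ for every equation $x_ix_j=x_k$. The labels are meant to carry the planar vectors
\begin{equation}\label{eq:intended}
v_{a_i}=(x_i,0),\qquad v_{b_i}=(0,x_i),\qquad v_{c_{ij}}=(x_i,x_j).
\end{equation}
If $x$ is a solution, then the functions $h_o(z)=|\langle v_o,z\rangle|$ satisfy
\begin{itemize}
\item[(C1)] $h_{a_i}\le h_{a_0}$ and $h_{b_i}\le h_{b_0}$ for $1\le i\le N$;
\item[(C2)] $|h_{c_{ij}}-h_{a_i}|\le h_{b_0}$ and $|h_{c_{ij}}-h_{b_j}|\le h_{a_0}$ for every label $c_{ij}$;
\item[(C3)] $h_{a_i}+h_{a_j}=h_{a_k}$ for every equation $x_i+x_j=x_k$;
\item[(C4)] $h_{c_{kj}}\le h_{c_{i0}}$ for every equation $x_ix_j=x_k$.
\end{itemize}
Condition (C4) is the classical multiplication by similar triangles: $(x_k,x_j)=x_j(x_i,1)$. We split (C1)--(C4) into inequalities $\sum_o\gamma_oh_o\ge0$ and call their coefficient vectors $\gamma$ \emph{comparisons}. Each comparison lies in $\{0,\pm1\}^{\mathcal{O}}$ and has at most three nonzero entries.

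We now define the index set. Put $\kappa=2000$. Every label $o$ receives two \emph{twin} indices $o^+$ and $o^-$. In addition there is a \emph{reserve} $E$, made of disjoint pairs of indices $E_l$, where $l$ ranges over the integers modulo $2\kappa+1$. Thus $n=2|\mathcal{O}|+4\kappa+2$. Let $W_l=E_{l+1}\cup\dots\cup E_{l+\kappa}$.

For $\gamma\in\{0,\pm1\}^{\mathcal{O}}$ and $\omega\in\{\pm1\}^{\mathcal{O}}$, let $S(\gamma,\omega)$ contain both twins of $o$ if $\gamma_o=-1$, neither twin if $\gamma_o=1$, and only the twin with sign $\omega_o$ if $\gamma_o=0$.

\begin{defn}[Pattern of a system]
The list $\T(\Sigma)$ consists of the following sets:
\begin{itemize}
\item[(L1)] $S(\gamma,\omega)\cup W_l$ for every comparison $\gamma$, both constant vectors $\omega$, and every $l$;
\item[(L2)] $S(0,\omega)\cup W_l$ for every $\omega$ that differs from a constant vector in at most one entry, and every $l$;
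\item[(L3)] $S(\gamma^*,\omega)\cup E$ for both constant vectors $\omega$, where $\gamma^*$ is the indicator vector of $\{a_N,b_N\}$.
\end{itemize}
\end{defn}

Both $n$ and the length of the list are $O(|\Sigma|)$. Each listed set has $n/2+O(1)$ elements, and fewer than $n-2$. The next proposition is the core of the reduction.

\begin{prop}\label{prop:encode}
Let $\Sigma$ be an arithmetic system.
\begin{itemize}
\item[(i)] If $\Sigma$ has a solution with $x_N>0$, then a dictionary with $n-2$ rows recovers $\T(\Sigma)$. It can be chosen rational if the solution is rational.
\item[(ii)] If $\Phi$ recovers $\T(\Sigma)$, then $\eta\mapsto(\eta_{a_0^+},\eta_{b_0^+})$ is injective on $\nullsp(\Phi)$. In particular, $\Phi$ has at least $n-2$ rows.
\item[(iii)] If $\Phi$ recovers $\T(\Sigma)$ and has nullity two, then $\Sigma$ has an $(x_N/20)$-solution $x$ with $x_N>0$. Moreover, the null vector $\eta$ with $(\eta_{a_0^+},\eta_{b_0^+})=(1,0)$ has a nonzero entry of absolute value at most $2x_N$, and $\Delta_S(\eta)\le x_N/2$ for some $S\in\T(\Sigma)$.
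\end{itemize}
\end{prop}
\begin{proof}
For part (i), we specify a diagram of the nullspace. Give both twins of $o$ the vector $v_o$ in \eqref{eq:intended}. Give each pair $E_l$ the vectors $(\tau,0)$ and $(0,\tau)$, where $\tau=x_N/(2\kappa+1)$. At the null vector corresponding to $z\ne0$, a set in (L1) or (L2) has margin
$$2\sum_o\gamma_oh_o(z)+\tau\|z\|_1>0,$$
where $\gamma=0$ in the case of (L2). A set in (L3) has margin $2x_N\|z\|_1-(2\kappa+1)\tau\|z\|_1>0$.

For part (ii), let $\eta$ be a nonzero null vector, and now define
$$h_o=|\eta_{o^+}|,\qquad d_o=|\eta_{o^+}|-|\eta_{o^-}|,\qquad g=\frac{\|\eta_E\|_1}{2\kappa+1}.$$
The average over $l$ of the margins of $S(\gamma,\omega)\cup W_l$ is
\begin{equation}\label{eq:avg}
\sum_o\gamma_o(2h_o-d_o)-\sum_{o:\gamma_o=0}\omega_od_o+g .
\end{equation}
In (L2), average \eqref{eq:avg} over a constant $\omega$ and the vector that agrees with it only at $o$. The two choices of the constant give $g\pm d_o>0$, that is, $|d_o|<g$. In (L1), averaging over the two constant vectors cancels the second sum. Since $\gamma$ has at most three nonzero entries, we get
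\begin{equation}\label{eq:approx}
\sum_o\gamma_oh_o>-2g\quad\text{for every comparison }\gamma.
\end{equation}
The same averaging in (L3), where the reserve contributes $-(2\kappa+1)g$, gives
\begin{equation}\label{eq:close}
(2\kappa-1)g<2(h_{a_N}+h_{b_N}).
\end{equation}
Applying \eqref{eq:approx} to (C1) and combining with \eqref{eq:close}, we find
\begin{equation}\label{eq:frame}
0<(2\kappa-9)g<2(h_{a_0}+h_{b_0}),
\end{equation}
which proves part (ii).

For part (iii), parametrize the nullspace by $z=(\eta_{a_0^+},\eta_{b_0^+})$. Then $h_o(z)=|\langle v_o,z\rangle|$ for some vectors $v_o$, with $v_{a_0}=(1,0)$ and $v_{b_0}=(0,1)$, and $g$ is a norm in $z$. Set $\delta=2\max\{g(1,0),g(0,1)\}$. By \eqref{eq:frame} we have $0<\delta\le\frac12$. By \eqref{eq:approx}, conditions (C1)--(C4) hold at every $z$ up to an additive error $\delta\|z\|_1$.

Let $\alpha_i=h_{a_i}(1,0)$ and $\beta_i=h_{b_i}(0,1)$, so that $\alpha_0=\beta_0=1$. Condition (C1) gives
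$$\alpha_i,\beta_i\le1+\delta,\qquad h_{a_N}(0,1)\le\delta,\qquad h_{b_N}(1,0)\le\delta .$$
By (C2), the absolute values of the two coordinates of $v_{c_{ij}}$ are within $\delta$ of $\alpha_i$ and $\beta_j$, respectively. All these numbers are therefore at most two.

Consider an equation $x_ix_j=x_k$, and write $v_{c_{i0}}=(p,p')$ and $v_{c_{kj}}=(q,q')$. Condition (C4) at $z=(-p',p)$ gives $|pq'-p'q|\le4\delta$. Also, $|pq'|$ is within $4\delta$ of $\alpha_i\beta_j$, and $|p'q|$ is within $4\delta$ of $\alpha_k$. Hence
$$|\alpha_i\beta_j-\alpha_k|\le12\delta .$$
For the trivial equations this reads $|\beta_j-\alpha_j|\le12\delta$. Consequently $|\alpha_i\alpha_j-\alpha_k|\le36\delta$ for every product equation. For a sum equation, (C3) at $(1,0)$ gives $|\alpha_i+\alpha_j-\alpha_k|\le\delta$. The numbers $x_i=\min\{\alpha_i,1\}$ are within $\delta$ of the $\alpha_i$, so they form a $40\delta$-solution.

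It remains to bound $\delta$. The function $h_{a_N}+h_{b_N}$ is at most $x_N+2\delta$ at $(1,0)$ and at most $x_N+14\delta$ at $(0,1)$. Thus \eqref{eq:close} gives $(2\kappa-1)\delta/2<2x_N+28\delta$, so that
$$0<\delta<\frac{4x_N}{2\kappa-57}<\frac{x_N}{800}.$$
This proves $40\delta<x_N/20$. At $z=(1,0)$ we have $0<h_{a_N}+h_{b_N}\le2x_N$, which provides the small nonzero entry. At the same $z$, the margins of the sets in (L2) with constant $\omega$ have average $g\le\delta/2\le x_N/2$. This completes the proof.
\end{proof}

\subsection{The Complexity of Dictionary Design}\label{sec:complexity}
We can now prove our first main result.

\begin{thm}\label{thm:ER}
Given a list $\T$ of subsets of an $n$-element index set, it is $\ER$-complete to decide whether some $\Phi\in\R^{(n-2)\times n}$ recovers $\T$.
\end{thm}
\begin{proof}
We first prove hardness. Given an arithmetic system $\Sigma$, let $L=C_0|\Sigma|$. Form $\Sigma'$ by appending a chain of length $L$ in new variables, with $y_L$ as the last variable. The list $\T(\Sigma')$ can be computed in polynomial time. If $\Sigma$ has a solution, then Prop.~\ref{prop:encode}(i) gives a dictionary with $n-2$ rows that recovers this list. Conversely, such a dictionary has nullity two by Prop.~\ref{prop:encode}(ii), so it yields a $(y_L/20)$-solution of $\Sigma'$. By Lem.~\ref{lem:chain}, this restricts to a $2^{-2^L}$-solution of $\Sigma$. By Lem.~\ref{lem:known}(ii), $\Sigma$ has a solution. Hardness follows from Lem.~\ref{lem:known}(i).

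For membership, note that passing to a subspace can only enlarge the MASC. Hence a suitable dictionary exists if and only if one of nullity exactly two exists. If $(v_j)$ is a diagram, the vectors of minimal support are the nonzero multiples of $(\det(v_j,v_k))_k$ with $v_j\ne0$. By Thm.~\ref{thm:source}, we are asking for $n$ vectors in $\R^2$, with some determinant nonzero, such that
$$v_j=0\quad\text{or}\quad\sum_{k\in S}|\det(v_j,v_k)|<\sum_{k\notin S}|\det(v_j,v_k)|$$
for all $j$ and all $S\in\T$. Replacing each absolute value by a nonnegative variable with the same square gives an existential formula of polynomial size.
\end{proof}

In particular, computing the least number of measurements for a pattern is $\ER$-hard. Unless $\mathrm{NP}=\ER$, recoverability with $n-2$ measurements has no certificates, combinatorial or otherwise, of polynomial length that can be checked in polynomial time. The next corollary shows that hardness does not depend on the dictionary being nearly square.

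\begin{cor}\label{cor:variants}
The following problems are $\ER$-hard.
\begin{itemize}
\item[(i)] For fixed $\gamma\in(0,1)$: given $m\le n^\gamma$ and a list $\T$ containing all singletons, decide whether some $\Phi\in\R^{m\times n}$ recovers $\T$.
\item[(ii)] Given a list $\T$ and two sets $S_1,S_2$, decide whether the MASC of some dictionary, with any number of rows, contains $\T$ but neither $S_1$ nor $S_2$.
\end{itemize}
\end{cor}
\begin{proof}
We start from the list $\T(\Sigma')$ in the proof of Thm.~\ref{thm:ER}.

For part (i), keep $m$, add polynomially many indices, and add all singletons to the list. Deleting the new columns from a dictionary for the new instance gives one for the old instance. For the converse we use the dual criterion \cite[Thm.~4.30]{FR}. It says that $S\in\Tmax(\Phi)$ exactly when the columns $\phi_j$, $j\in S$, are independent and each $\sigma\in\{\pm1\}^S$ has a certificate $y$, meaning that $\langle y,\phi_j\rangle=\sigma_j$ on $S$ and $|\langle y,\phi_j\rangle|<1$ off $S$.

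Let $\Phi$ solve the old instance, and fix certificates for all listed sets and signs. The polytope $P=\operatorname{conv}\{\pm\phi_j\}$ has dimension $m\ge3$. Let $p$ lie in the relative interior of a facet. The listed sets have fewer than $m$ elements, so neither a certificate nor its negative exposes a facet. Thus $|\langle y,p\rangle|<1$ for every certificate $y$. Take the new columns to be distinct points on a circle centered at $(1+t)p$, in the hyperplane through that point parallel to the facet. If $t>0$ and the radius are small, all old certificates remain valid. This hyperplane supports the enlarged polytope, so each new column is a vertex and has a certificate of its own. The old singletons are recovered because they lie in sets of type (L2).

For part (ii), let $\gamma'$ equal $-1$ at $a_0$, $1$ at $b_0$ and zero elsewhere. With $\mathbf 1$ the all-ones vector, put
$$S_1=S(\gamma',\mathbf 1)\cup W_0,\qquad S_2=S(-\gamma',-\mathbf 1)\cup W_0 .$$
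For the dictionary of Prop.~\ref{prop:encode}(i), these sets have margin $\tau-2<0$ at $z=(1,0)$ and $z=(0,1)$, respectively. Conversely, $\Delta_{S_1}+\Delta_{S_2}$ equals the sum of the margins of the two listed sets $S(0,\pm\mathbf 1)\cup W_0$. If $\Phi$ recovers the list, no nonzero null vector can therefore have nonpositive margin on both $S_1$ and $S_2$. Excluding both sets forces nullity at least two, and then $n-2$ rows suffice.
\end{proof}

\subsection{The Precision of Optimal Dictionaries}\label{sec:precision}
The same construction gives a lower bound that needs no assumption from complexity theory.

\begin{thm}\label{thm:precision}
For every $L\ge1$ there is an explicit list $\T_L$ of $O(L)$ sets on $n=\Theta(L)$ indices with the following properties.
\begin{itemize}
\item[(i)] The least number of rows of a dictionary that recovers $\T_L$ is $n-2$, and a rational dictionary attains it.
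\item[(ii)] Every dictionary with $n-2$ rows that recovers $\T_L$ has a null vector $\eta\ne0$ such that, for some $S\in\T_L$,
$$\|\eta_S\|_1\ge\big(\tfrac12-2^{-2^L}\big)\|\eta\|_1 .$$
\item[(iii)] Every rational dictionary with $n-2$ rows that recovers $\T_L$ has an entry whose numerator or denominator has $2^{\Omega(n)}$ bits, as $L\to\infty$.
\item[(iv)] Some integer dictionary with $n-1$ rows and $O(n\log n)$ bits per entry recovers $\T_L$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\T_L$ be the pattern of the chain of length $L$, with $x_N=y_L$. Part (i) follows from parts (i) and (ii) of Prop.~\ref{prop:encode}. Part (iv) then follows by adding a row and applying Prop.~\ref{prop:one}(i).

Now take $x$ and $\eta$ from Prop.~\ref{prop:encode}(iii). By Lem.~\ref{lem:chain}, $x_N\le\frac54\,2^{-2^L}$. Since $\|\eta\|_1\ge1$ and $2\|\eta_S\|_1=\|\eta\|_1-\Delta_S(\eta)$, part (ii) follows.

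For part (iii), suppose that all numerators and denominators are at most $2^b$ in absolute value. Clearing denominators in each row gives integer entries bounded by $2^{nb}$. By Prop.~\ref{prop:encode}(ii), these rows and the two equations normalizing $\eta$ form a nonsingular integer system. By Cramer's rule, every nonzero entry of $\eta$ has absolute value at least $1/(n!\,2^{n^2b})$. One of them is at most $2x_N<4\cdot2^{-2^L}$ in absolute value. Therefore $b\ge(2^L-2-\log_2 n!)/n^2$.
\end{proof}

\section{Dictionaries with a Given MASC}
We now prescribe the whole MASC and leave the number of rows free. A set outside the MASC tells us only that some null vector has nonpositive margin on it. We show that enough information of this kind forces exact linear relations.

\subsection{Subdivisions}
Our construction plays the role that the Lawrence extension plays for polytopes \cite{Ziegler}. For the flow space of a graph, it replaces every edge by a path.

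\begin{defn}[Subdivision]
Let $B_1,\dots,B_N$ be disjoint blocks of $2K$ indices each. For $u\in\R^N$, let $u^{(K)}$ be the vector that equals $u_i$ throughout $B_i$. The subdivision of a subspace $U\subseteq\R^N$ is $U^{(K)}=\{u^{(K)}:u\in U\}$.
\end{defn}

If $|S\cap B_i|=K-c_i$ for all $i$, then
\begin{equation}\label{eq:sub}
\Delta_S(u^{(K)})=2\sum_ic_i|u_i| .
\end{equation}
We will see that any subspace with the same MASC has nearly constant magnitudes on each block. The next lemma turns this into a linear statement. Distances in $\R^k$ are measured in the norm $\|y\|_{\rm av}=\|y\|_1/k$, and $|y|$ denotes the vector of absolute values.

\begin{lemma}\label{lem:flat}
Let $A$ be a linear map from a finite-dimensional normed space to $\R^k$. Suppose that $|A\eta|$ is within $\varepsilon\|\eta\|$ of a constant vector for every $\eta$. Then, after a fixed change of signs of the coordinates of $\R^k$,
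$$\|A\eta-\lambda(\eta)\mathbf 1\|_{\rm av}\le34\varepsilon\|\eta\|\quad\text{for all }\eta,$$
where $\lambda(\eta)$ is the mean of the entries of $A\eta$.
\end{lemma}
\begin{proof}
Note that a vector within $r$ of a constant vector is within $2r$ of the constant vector given by its own mean. Assume $A\ne0$. Choose a unit vector $\eta^\circ$ that maximizes $\Lambda=\|A\eta^\circ\|_{\rm av}$, and change signs so that $y^\circ=A\eta^\circ\ge0$. Then $\lambda(\eta^\circ)=\Lambda$ and $\|y^\circ-\Lambda\mathbf 1\|_{\rm av}\le2\varepsilon$.

First let $\eta$ be a unit vector with $\lambda(\eta)=0$. Put $y=A\eta$ and $\nu=\|y\|_{\rm av}\le\Lambda$, and let $\sigma\in\{\pm1\}^k$ carry the signs of $y$. Then $\|y-\nu\sigma\|_{\rm av}\le2\varepsilon$. The vector $\Lambda\mathbf 1+\nu\sigma$ is nonnegative and within $4\varepsilon$ of $y^\circ+y$, hence within $4\varepsilon$ of $|y^\circ+y|$. By hypothesis, the latter is within $2\varepsilon$ of a constant vector. So $\nu\sigma$ is within $6\varepsilon$, and $y$ is within $8\varepsilon$, of a constant vector. Since $y$ has mean zero, $\|y\|_{\rm av}\le16\varepsilon$.

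A general vector can be written as $\eta=\eta'+t\eta^\circ$ with $t=\lambda(\eta)/\Lambda$. Then $|t|\le\|\eta\|$, $\lambda(\eta')=0$ and $\|\eta'\|\le2\|\eta\|$. The two terms contribute at most $32\varepsilon\|\eta\|$ and $2\varepsilon\|\eta\|$.
\end{proof}

\subsection{Rigidity of the MASC of a Subdivision}\label{sec:rigid}
An \emph{integer relation} of $u\in\R^N$ is a vector $c\in\mathbb Z^N$ with $\sum_ic_i|u_i|=0$. The MASC of a fine subdivision forces all such relations of the vectors of minimal support.

\begin{thm}\label{thm:rigid}
Let $U\subseteq\R^N$ be a subspace on which no coordinate vanishes identically, and let $K$ be sufficiently large in terms of $U$. Suppose that $\Tmax(\Phi)=\Tmax(U^{(K)})$. Then, after changing the signs of some columns of $\Phi$, we have $\nullsp(\Phi)=\widetilde U^{(K)}$ for a subspace $\widetilde U\subseteq\R^N$ such that:
\begin{itemize}
\item[(i)] $U$ and $\widetilde U$ have the same minimal supports;
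\item[(ii)] if $u\in U$ and $\tilde u\in\widetilde U$ have the same minimal support, then every integer relation of $u$ is an integer relation of $\tilde u$.
\end{itemize}
\end{thm}
\begin{proof}
Let $V=\nullsp(\Phi)$. All implied constants depend only on $U$. For $I\subseteq\{1,\dots,N\}$, put
$$H_I(\eta)=\frac1{2K}\sum_{i\in I}\|\eta_{B_i}\|_1,\qquad\|\eta\|=\frac{\|\eta\|_1}{2K}.$$
Call $I$ \emph{determining} for $U$ if no nonzero vector of $U$ vanishes on $I$. The minimal supports are the complements of the maximal sets that are not determining.

\emph{Step 1: The sets in the MASC make $V$ close to a subdivision.} Let $\eta\in V$, and let $\mu_i$ be the $K$th largest magnitude in $\eta_{B_i}$. Let $S$ consist of $K-1$ indices of largest magnitude from each block. By \eqref{eq:sub}, $S$ is in the MASC, so
$$0\le\Delta_S(\eta)=\sum_i\Big(2\mu_i-\sum_{j\in B_i}\big||\eta_j|-\mu_i\big|\Big).$$
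Since $\sum_i\mu_i\le2\|\eta\|$, Lem.~\ref{lem:flat} applies to each map $\eta\mapsto\eta_{B_i}$ with $\varepsilon=2/K$. Change signs as in that lemma, and let $\lambda(\eta)\in\R^N$ be the vector of block means. Then
\begin{equation}\label{eq:near}
\|\eta-\lambda(\eta)^{(K)}\|=O(1/K)\,\|\eta\|\qquad(\eta\in V).
\end{equation}

Choose a positive integer $C$ such that $\|u\|_1<C\|u_I\|_1$ for all nonzero $u\in U$ and all determining $I$, and assume $K\ge C$. For such an $I$, \eqref{eq:sub} shows that the MASC contains all sets with $c_i=C$ on $I$ and $c_i=-1$ off $I$. Averaging their margins gives $H_{I^c}\le CH_I$ on $V$. Combining this with \eqref{eq:near}, for large $K$ and $C_1=2(C+1)$ we obtain
\begin{equation}\label{eq:det}
\|\eta\|\le C_1\|\lambda(\eta)_I\|_1\qquad(\eta\in V,\ I\text{ determining}).
\end{equation}

\emph{Step 2: The sets outside the MASC give exact relations.} Let $u\in U$ have minimal support $Q$, let $J=Q^c$, and fix $o\in Q$. For every $i\in Q$ the set $J\cup\{i\}$ is determining, so \eqref{eq:det} gives
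\begin{equation}\label{eq:Ji}
\|\eta\|\le C_1\big(H_J(\eta)+|\lambda_i(\eta)|\big)\qquad(\eta\in V,\ i\in Q).
\end{equation}
The integer relations of $u$ supported in $Q$ form a finitely generated group. Fix generators independently of $K$, and let $c$ be zero or one of these generators. Partition $\bigcup_{i\in Q}B_i$ in any way into sets $S$ and $S'$ with $|S\cap B_i|=K-c_i$ for $i\in Q$, and define
$$R(\eta)=\frac{\|\eta_S\|_1-\|\eta_{S'}\|_1}{2K}.$$
Both $S$ and $S'$ have margin zero at $u^{(K)}$, so neither is in the MASC. Hence there are nonzero $\eta,\eta'\in V$ with
\begin{equation}\label{eq:wit}
H_J(\eta)\le R(\eta),\qquad H_J(\eta')\le-R(\eta').
\end{equation}
We claim that these two vectors are proportional.

The function $R$ is $1$-Lipschitz for $\|\cdot\|$, and $R(w^{(K)})=-\sum_ic_i|w_i|/K$ for $w\in\R^N$. By \eqref{eq:near} and \eqref{eq:wit}, it follows that $H_J(\eta)=O(1/K)\|\eta\|$. Then \eqref{eq:Ji} gives $\|\eta\|\le2C_1|\lambda_o(\eta)|$ for large $K$, and the same holds for $\eta'$. Scaling by nonzero reals preserves \eqref{eq:wit}, so we may assume $\lambda_o(\eta)=\lambda_o(\eta')=1$.

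Put $\zeta=\eta'-\eta$ and $\eta(t)=\eta+t\zeta$ for $0\le t\le1$. Along this segment we have $1\le\|\eta(t)\|\le2C_1$ and $H_J(\eta(t))=O(1/K)$. By \eqref{eq:Ji}, $|\lambda_i(\eta(t))|\ge1/(2C_1)$ for all $i\in Q$. In view of \eqref{eq:near}, for each $t$ and $i\in Q$ all but an $O(1/K)$ fraction of the entries of $\eta(t)_{B_i}$ have the sign of $\lambda_i(\eta(t))$.

Let $\omega_j=1$ on $S$ and $\omega_j=-1$ on $S'$. The function $R(\eta(t))$ is continuous and piecewise linear, and for all but finitely many $t$ its derivative is
$$\frac1{2K}\sum_{i\in Q}\sum_{j\in B_i}\omega_j\sgn(\eta_j(t))\,\zeta_j .$$
Replacing $\zeta_j$ by $\lambda_i(\zeta)$ changes this expression by $O(1/K)\|\zeta\|$, by \eqref{eq:near}. Replacing $\sgn(\eta_j(t))$ by $\sgn(\lambda_i(\eta(t)))$ then changes it by another $O(1/K)\|\zeta\|$. What remains has absolute value at most $\sum_i|c_i\lambda_i(\zeta)|/K=O(1/K)\|\zeta\|$. Since $\lambda_o(\zeta)=0$, \eqref{eq:Ji} and \eqref{eq:wit} now yield
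$$\|\zeta\|\le C_1\big(H_J(\eta)+H_J(\eta')\big)\le C_1\big(R(\eta)-R(\eta')\big)=O(1/K)\|\zeta\| .$$
For large $K$ this forces $\eta=\eta'$, proving the claim. By \eqref{eq:wit}, $H_J(\eta)=R(\eta)=0$.

By \eqref{eq:Ji}, only one vector of $V$ has $H_J=0$ and $\lambda_o=1$. Call it $\eta^Q$. It therefore satisfies $R(\eta^Q)=0$ for every choice of $c$ and $S$ above, and $\lambda(\eta^Q)$ has support $Q$. Take $c=0$ and exchange two indices of one block between $S$ and $S'$. This shows that all entries of $\eta^Q$ in a block $B_i$ have a common magnitude $\mu^Q_i$, which is positive exactly for $i\in Q$. Taking $c$ to be each generator in turn, we conclude that
\begin{equation}\label{eq:rel}
\sum_ic_i\mu^Q_i=0\quad\text{for every integer relation $c$ of $u$.}
\end{equation}

\emph{Step 3: $V$ is a subdivision.} By \eqref{eq:det}, $\lambda$ is injective on $V$, and each determining set for $U$ is determining for $\lambda(V)$. Any other set avoids some minimal support $Q$, so $\lambda(\eta^Q)\neq0$ vanishes on it. Thus $U$ and $\lambda(V)$ have the same minimal supports, and the $\lambda(\eta^Q)$ are, up to scaling, the vectors of minimal support of $\lambda(V)$.

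Fix $i$. The subspace $\{w\in\lambda(V):w_i=0\}$ is spanned by its vectors of minimal support, that is, by the $\lambda(\eta^Q)$ with $i\notin Q$. The corresponding vectors $\eta^Q$ vanish on $B_i$. Hence $\lambda_i(\eta)=0$ implies $\eta_{B_i}=0$ for $\eta\in V$, and there are constants $\rho_j$ such that $\eta_j=\rho_j\lambda_i(\eta)$ for all $j\in B_i$ and $\eta\in V$. Some minimal support $Q$ contains $i$. Evaluating at $\eta^Q$ shows that $|\rho_j|$ is a positive constant on $B_i$.

After changing the signs of the columns with $\rho_j<0$, we obtain $V=\widetilde U^{(K)}$, where $\widetilde U$ arises from $\lambda(V)$ by positive scaling of the coordinates. This proves part (i). The vector of $\widetilde U$ that corresponds to $\eta^Q$ has magnitudes $\mu_i^Q$, so part (ii) is \eqref{eq:rel}.
\end{proof}

\subsection{Application to Partial DFT Matrices and Number Fields}\label{sec:fields}
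Suppose that $\dim U=2$ in Thm.~\ref{thm:rigid} and that the entries of $\Phi$ lie in a field $F\subseteq\R$. Then $\nullsp(\Phi)$, and hence $\widetilde U$, has a basis over $F$. The minimal supports determine the dimension, so $\widetilde U$ has a diagram in $F^2$. They also determine which vectors of the diagram are parallel, since the parallel classes are the complements of the minimal supports. We first apply this to the smallest of the low-pass DFT matrices studied in \cite{KZVRM}.

\begin{exm}
Let $U$ be the real nullspace of rows $0,1,4$ of the $5\times5$ DFT matrix. It has the diagram $(\cos\frac{4\pi k}5,\sin\frac{4\pi k}5)$, with $k$ taken modulo five. The vector of minimal support that vanishes at $j$ has magnitudes proportional to $|\sin\frac{4\pi(k-j)}5|$. They agree at $k=j\pm1$, and they agree at $k=j\pm2$.

Let $K$ be large, and suppose that a dictionary over $F$ has the MASC $\Tmax(U^{(K)})$. Let $v_k\in F^2$ be a diagram of $\widetilde U$, and put $D_{jk}=|\det(v_j,v_k)|$. By Thm.~\ref{thm:rigid}, all $D_{j,j+1}$ equal some $a>0$, and all $D_{j,j+2}$ equal some $b>0$. The Pl\"ucker identity for $v_0,\dots,v_3$ gives $b^2=\pm a^2\pm ab$. The equations $t^2\pm t+1=0$ have no real roots, so $t=b/a$ satisfies $t^2\pm t-1=0$. Hence $\sqrt5\in F$. In particular, no rational dictionary has this MASC, whatever its number of rows.
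\end{exm}

Every real algebraic number can be forced in a similar way.

\begin{thm}\label{thm:fields}
For every real algebraic number $\alpha$ there is a dictionary $\Phi_\alpha$ of nullity two with the following property: if $\Tmax(\Phi)=\Tmax(\Phi_\alpha)$, then $\alpha$ lies in the field generated by the entries of $\Phi$. Consequently, every MASC is the MASC of a dictionary over a field $F\subseteq\R$ if and only if $F$ contains all real algebraic numbers.
\end{thm}
\begin{proof}
We may assume that $\alpha$ is positive and irrational. Let $f(X)=\sum_{k=0}^rf_kX^k$ be a nonzero integer polynomial with root $\alpha$. Choose rationals $a<\alpha<b$ such that $[a,b]$ contains no other root. Let $U$ have the diagram consisting of
$$e_1=(1,0),\qquad e_2=(0,1),\qquad(\alpha-a,0),\qquad(b-\alpha,0),$$
$$p_k=(\alpha^k,\alpha^k)\quad(0\le k\le r),\qquad q_k=(\alpha^{k+1},\alpha^k)\quad(0\le k<r).$$
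Let $\Phi_\alpha$ have nullspace $U^{(K)}$, with $K$ as in Thm.~\ref{thm:rigid}.

Suppose that a dictionary over $F$ has the same MASC, and mark the vectors of a diagram of $\widetilde U$ in $F^2$ by tildes. The vectors $\tilde e_1$ and $\tilde e_2$ are independent, so after a change of basis over $F$ they equal $e_1$ and $e_2$. In each diagram, the list of first coordinates is a vector of minimal support, namely the one that vanishes on the parallel class of $e_2$. By Thm.~\ref{thm:rigid}(ii), every rational linear relation among the magnitudes of the first coordinates is preserved. The same is true of the second coordinates.

Comparing with $e_1$ and $e_2$, we see that $\tilde p_0$ has magnitudes $(1,1)$. Each $\tilde p_k$ is parallel to $\tilde p_0$, so it has magnitudes $(x_k,x_k)$ for some $x_k\in F$, with $x_0=1$. Then $\tilde q_k$ has magnitudes $(x_{k+1},x_k)$. Since $\tilde q_k$ is parallel to $\tilde q_0$, we get $x_{k+1}=x_1x_k$, and so $x_k=x_1^k$. The relation $\sum_kf_k\alpha^k=0$ gives $f(x_1)=0$. The third and fourth vectors of the diagram show that $x_1-a$ and $b-x_1$ are magnitudes, and hence nonnegative. Therefore $\alpha=x_1\in F$.

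This also proves necessity in the last assertion. For sufficiency, the statement that a given complex is the MASC of some $m\times n$ matrix is a first-order sentence about ordered fields. By Tarski's transfer principle \cite{BPR}, it holds over the real algebraic numbers whenever it holds over $\R$.
\end{proof}

\section{Conclusion}
We studied how far the description of recoverable supports in \cite{KZVRM} can be turned into a method for building dictionaries. In nullity one, linear programming gives such a method, and rational numbers of polynomial length suffice. In nullity two a given dictionary is still easy to test. However, the design problem is $\ER$-complete, optimal dictionaries can need exponentially many bits, and matching a MASC exactly can require any prescribed real algebraic number. We also showed that only $2^{\Theta(n^3)}$ complexes on $n$ indices are MASCs.

Our hard patterns have supports of size about $m/2$. We do not know whether the design problem remains $\ER$-hard for supports of bounded size. Cor.~\ref{cor:variants}(ii) concerns a partially specified MASC, and the complexity of recognizing a MASC from the list of its maximal sets also remains open.

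\begin{thebibliography}{99}
\bibitem{KZVRM} M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson, and E.~Mallada, ``What is the largest sparsity pattern that can be recovered by 1-norm minimization?'' arXiv:1910.05652.
\end{thebibliography}

\end{document}
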